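\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand\E{{\mathbb E}}
\newcommand\R{{\mathbb R}}
\newcommand\cG{{\mathcal G}}
\newcommand\cL{{\mathcal L}}
\newcommand\cM{{\mathcal M}}
\newcommand\cQ{{\mathcal Q}}
\newcommand\wx{\langle x\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{Sharp First-Order Convergence of the Implicit Scheme for the Hamilton--Jacobi--Bellman Quasi-Variational Inequality of Market Making with Alpha Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} We find the exact order of convergence of Meteykin's implicit scheme for the Hamilton--Jacobi--Bellman quasi-variational inequality (HJBQVI) of market making with an alpha signal. The signal has positive volatility, the inventory is bounded, and market orders carry a positive fee. For time step $\tau$ and small signal step $h$, the error at all time levels before maturity is $O(\tau+h)$, locally uniformly in the signal, up to a term exponentially small in the distance to the artificial boundary. No relation between $\tau$ and $h$ is required. A matching lower bound holds for every such model. The results allow linear extrapolation at the boundary, which is not monotone. They rest on bounds for all second derivatives of the solution, including the second time derivative.

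\medskip
\noindent\textbf{Keywords:} market making, quasi-variational inequality, implicit numerical scheme, rate of convergence, regularity of the value function.

\section{Introduction}

Many trading problems combine continuous decisions with occasional costly interventions. Market making in a limit order book is a basic example. The agent has two instruments:
\begin{itemize}
\item limit orders, which earn half of the spread but are filled at random times;
\item market orders, which change the inventory at once but cost half of the spread and a fee.
\end{itemize}
In the models of \cite{AS,GLF} the price has no predictable trend. Cartea and Wang \cite{CW} added one, the alpha signal, and described the value function by an HJBQVI. Meteykin \cite{Met} proposed an implicit upwind scheme for this equation. His main result \cite[Theorem~5.2]{Met} states locally uniform convergence. It is based on the method of \cite{BS} and gives no rate. The general convergence results for implicit HJBQVI schemes in \cite{ABL} are also qualitative.

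Rates are known for related problems. The regularization methods of \cite{Kr,BJ}, extended to impulse control in \cite{BMZ}, give fractional orders. For time discretizations of optimal switching, orders up to $1/2$ are obtained in \cite{GKP,CR}. The estimates of \cite{RZ} reach first order up to logarithms, but they concern the penalty parameter rather than the mesh. For a single obstacle, almost optimal maximum-norm bounds are proved in \cite{Fe} for the backward Euler method under regularity assumptions, and first order up to logarithms is proved in \cite{La} for the binomial approximation of the American put.

In this paper we show that the scheme of \cite{Met} is exactly of first order. We assume that the signal volatility and the market order fee are positive and that the inventory is bounded. Let $x$ denote the signal and $[-A,A]$ the computational interval. Theorem~\ref{th:conv} states that, for any $\mu>0$ and small $h$, every discrete solution $U$ satisfies
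\[
|U-v|\le C(1+|x|)^6\big(\tau+h+e^{-\mu(A-|x|)}\big)
\]
at all nodes before maturity, where $v$ solves the untruncated equation. Theorem~\ref{th:sharp} states that on a fixed compact set the error is at least $c(\tau+h)$ for all fine meshes. The limit order thresholds are also computed to first order. To our knowledge, no first-order bound was available for this scheme. Our proofs do not use the convergence theorem of \cite{Met}. They also account for two features that its proof leaves aside: extrapolation destroys monotonicity near $\pm A$, and the terminal payoff may violate the intervention constraint.

The main difficulty is to bound the second time derivative of $v$. After penalization, the second derivatives in time and in the signal solve almost the same linear system. The sources are sums of squares of first derivatives of the marginal values of inventory. We compare these first derivatives, and thereby transfer a bound from the signal direction to the time direction.

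Several ingredients come from earlier work. Passing to marginal values is a discrete form of the link between singular control and optimal stopping \cite{KS}. Probabilistic representations of time and space derivatives were compared in \cite{DS} to prove Lipschitz continuity of stopping boundaries. Maximum-principle error analysis for obstacle problems goes back to \cite{Ba}, and perturbing a function to make the intervention constraint strict goes back to \cite{Is}.

\section{Model}

We use the reduced equation \cite[(3)]{Met}. Its parameters satisfy
\[
T,\sigma,k,\rho,\lambda^a,\lambda^b,\gamma^a,\gamma^b>0,\qquad \phi,\psi\ge0,\qquad \Upsilon>\Delta\ge0,
\]
and these assumptions are in force throughout. Here $\sigma$ is the tick size, $\Delta$ is the half-spread, and $\Upsilon-\Delta$ is the fee. The inventory $q$ belongs to $\cQ=\{-\overline Q,\dots,\overline Q\}$, where $\overline Q\ge1$ is an integer. The signal is an Ornstein--Uhlenbeck process that jumps when external market orders arrive. Its generator is
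\[
\cG w=Lw+\lambda^a\big(w(x+\gamma^a)-w(x)\big)+\lambda^b\big(w(x-\gamma^b)-w(x)\big),\qquad Lw=\tfrac12\rho^2w_{xx}-kxw_x .
\]

Let $s=T-t$ be the time to maturity. The value in excess of cash and marked-to-market inventory is described by
\begin{equation}\label{hjb}
\min\{v_s-Lv-Jv-f,\ v-\cM v\}=0\quad\text{in }(0,T]\times\R\times\cQ,
\end{equation}
where
\begin{align*}
Jw(x,q)&=\lambda^a\big(\max\{w(x+\gamma^a,q),\,w(x+\gamma^a,q-1)+\Delta\}-w(x,q)\big)\\
&\quad+\lambda^b\big(\max\{w(x-\gamma^b,q),\,w(x-\gamma^b,q+1)+\Delta\}-w(x,q)\big),\\
\cM w(x,q)&=\max\{w(x,q-1),w(x,q+1)\}-\Upsilon,\qquad f(x,q)=\sigma xq-\phi q^2 .
\end{align*}
Alternatives leading outside $\cQ$ are omitted. As in \cite[(3)]{Met}, the operator $\cM$ changes the inventory but not the signal.

The terminal payoff is $g(q)=-\Upsilon|q|-\psi q^2$. If $\psi>0$, then $g\ge\cM g$ fails, so $v$ cannot tend to $g$ as $s\downarrow0$. The proper initial value is the smallest majorant of $g$ satisfying the constraint, namely $\hat g(q)=-\Upsilon|q|$. It corresponds to liquidation just before maturity.

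\begin{definition}
A \emph{solution} of \eqref{hjb} is a continuous function $v$ on $[0,T]\times\R\times\cQ$, of at most linear growth and with $v(0,\cdot)=\hat g$, which satisfies \eqref{hjb} in the viscosity sense. That is, for smooth $\varphi$, the quantity $\min\{\varphi_s-L\varphi-Jv-f,\,v-\cM v\}$ is nonpositive at local maxima, and nonnegative at local minima, of $v(\cdot,\cdot,q)-\varphi$ in $(0,T]\times\R$.
\end{definition}

We write
\[
\lambda=\lambda^a+\lambda^b,\qquad \gamma=\max\{\gamma^a,\gamma^b\},\qquad K=\sigma\overline Q/k,\qquad \wx=(1+x^2)^{1/2}.
\]
Unless stated otherwise, the positive constants $c,C$ depend only on the model parameters. We shall use the elementary bound
\begin{equation}\label{hom}
|J((1+\theta)w)-(1+\theta)Jw|\le|\theta|\lambda\Delta,\qquad\theta>-1 .
\end{equation}

\section{Numerical scheme}

Let $\tau=T/N$ and $s_n=n\tau$. Let $x_i=ih$ for $|i|\le m$, where $m\ge1$, and put $A=mh$. A grid function is extended to $x\in\R$ by linear interpolation on $[-A,A]$ and linear extrapolation outside. In particular, its second difference vanishes at $\pm A$. Let $J_h$ denote $J$ applied to this extension, and put
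\begin{align*}
L_hw(x_i)&=\frac{\rho^2}2\,\frac{w(x_{i+1})-2w(x_i)+w(x_{i-1})}{h^2}\\
&\quad+kx_i^-\frac{w(x_{i+1})-w(x_i)}h-kx_i^+\frac{w(x_i)-w(x_{i-1})}h,\\
S[w]^n&=\frac{w^n-w^{n-1}}\tau-L_hw^n-J_hw^n-f .
\end{align*}
With the time levels numbered from maturity, the scheme \cite[(4)]{Met} is
\begin{equation}\label{scheme}
\min\{S[U]^n,\ U^n-\cM U^n\}=0\quad(1\le n\le N),\qquad U^0=g .
\end{equation}
Discrete operators act on functions of continuous variables through their grid values. We denote by $\cG_h$ the corresponding discretization of $\cG$. If $B$ does not depend on $q$, then
\begin{equation}\label{shift}
S[w+B]^n=S[w]^n+\frac{B^n-B^{n-1}}\tau-\cG_hB^n .
\end{equation}

A node is called \emph{inner} if $|x_i|\le A-\gamma$, and \emph{outer} otherwise. Extrapolation is used only at outer nodes, and there the scheme need not be monotone. Indeed, if $x_i+\gamma^a>A$, the extrapolated value gives $w(A-h)$ the negative weight $-(x_i+\gamma^a-A)/h$.

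\section{Regularity of the solution}

Fix a smooth convex function $\beta_1$ that vanishes on $(-\infty,0]$ and has derivative $1$ on $[1,\infty)$. For $0<\eta\le\min\{1,(\Upsilon-\Delta)/2\}$ put $\beta(r)=\eta\beta_1(r/\eta)$. Then $0\le\beta'\le1$, $r^+-\eta\le\beta(r)\le r^+$, and $\beta''$ is supported in $[0,\eta]$.

For a function $u$ introduce the marginal values
\[
D_j(s,x)=u(s,x,j+1)-u(s,x,j),\qquad-\overline Q\le j<\overline Q .
\]
In the limit order terms we use the conventions $D_{-\overline Q-1}=+\infty$ and $D_{\overline Q}=-\infty$. Let $u=u^\eta$ solve the penalized problem
\begin{equation}\label{pen}
u_s=\cG u+f+H(u),\qquad u(0,\cdot)=\hat g,
\end{equation}
where
\begin{align*}
H(u)(x,q)&=\lambda^a\beta\big(\Delta-D_{q-1}(x+\gamma^a)\big)+\lambda^b\beta\big(\Delta+D_q(x-\gamma^b)\big)\\
&\quad+\frac1\eta\sum_{q\le j<\overline Q}\beta(D_j(x)-\Upsilon)+\frac1\eta\sum_{-\overline Q\le j<q}\beta(-D_j(x)-\Upsilon).
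\end{align*}
For fixed $\eta$, the nonlinearity has bounded derivatives of every positive order. Picard iteration with the semigroup $e^{sL}$ therefore gives a global solution of linear growth. By the identity $\partial_xe^{sL}=e^{-ks}e^{sL}\partial_x$ and Gronwall's lemma, its $x$-derivatives are bounded on bounded time intervals. The equation then shows that $u$ is smooth up to $s=0$, with derivatives of polynomial growth. This justifies the uses of the maximum principle and the Feynman--Kac formula below. We work on $[0,2T]$, and all constants are independent of $\eta$.

Taking differences in \eqref{pen} gives
\begin{equation}\label{Deq}
\partial_sD_j=LD_j-p(D_j)+F_j,\qquad p(d)=\frac{\beta(d-\Upsilon)-\beta(-d-\Upsilon)}\eta,
\end{equation}
where
\begin{gather*}
F_j=\sigma x-\phi(2j+1)-\lambda D_j+\lambda^a\Phi^a(D_j,D_{j-1})(x+\gamma^a)+\lambda^b\Phi^b(D_j,D_{j+1})(x-\gamma^b),\\
\Phi^a(d,d')=d+\beta(\Delta-d)-\beta(\Delta-d'),\qquad\Phi^b(d,d')=d-\beta(\Delta+d)+\beta(\Delta+d').
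\end{gather*}
The functions $p,\Phi^a,\Phi^b$ are nondecreasing in each argument.

\begin{proposition}[Basic bounds]\label{pr:basic}
The function $D_j$ is nonincreasing in $j$ and nondecreasing in $x$. Moreover,
\[
|u_x|\le\min\{K,Cs\},\qquad|u_s|\le C\wx,\qquad u_{xx}\ge0,\qquad u_{ss}\ge-C\wx .
\]
\end{proposition}

\begin{proof}
By \eqref{Deq} and the mean value theorem, each of the families $(D_{j-1}-D_j)_{|j|<\overline Q}$ and $(\partial_xD_j)_j$ solves a linear system with principal part $\partial_s-L$, bounded zeroth-order coefficients, and nonnegative coefficients in all shifted terms. The sources are at least $2\phi$ and $\sigma$, respectively, and the initial values are nonnegative. Such systems preserve nonnegativity, which proves the first claim.

Let $\cL=\cG+H'(u)$ be the linearized operator. Put $b_j^\pm=\beta'(\pm D_j-\Upsilon)/\eta$, with $b^+_{\overline Q}=b^-_{-\overline Q-1}=0$. After summation by parts, the two penalty sums contribute to $\cL w(q)$ the expression
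\[
\sum_{q'>q}(b^+_{q'-1}-b^+_{q'})\big(w(q')-w(q)\big)+\sum_{q'<q}(b^-_{q'}-b^-_{q'-1})\big(w(q')-w(q)\big).
\]
Its coefficients are nonnegative because $D_j$ is nonincreasing in $j$. The limit order terms move $q$ by one unit, with probability $\beta'(\cdot)\in[0,1]$, when the signal jumps. Thus, for each starting point $(s,x,q)$, the operators $\cL(s-r)$ generate a Markov process $(X_r,Q_r)_{0\le r\le s}$ with bounded jump rates. Its first component is the uncontrolled signal, with generator $\cG$. We continue $X$ to $[0,2T]$ and put $X_*=\sup_{r\le2T}\langle X_r\rangle$, so that $\E X_*^l\le C_l\wx^l$ for all $l\ge1$.

Differentiating \eqref{pen}, we obtain
\begin{equation}\label{diff}
\begin{gathered}
(\partial_s-\cL)u_s=0,\qquad(\partial_s-\cL+k)u_x=\sigma q,\\
(\partial_s-\cL)u_{ss}=\Gamma_{ss},\qquad(\partial_s-\cL+k)u_{sx}=\Gamma_{sx},\qquad(\partial_s-\cL+2k)u_{xx}=\Gamma_{xx}.
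\end{gathered}
\end{equation}
For $y,z\in\{s,x\}$, the source $\Gamma_{yz}=H''(u)[u_y,u_z]$ is a finite sum of positive multiples of
\begin{equation}\label{Gamma}
\beta''(\cdot)\,\partial_yD_j\,\partial_zD_j,
\end{equation}
evaluated at $x$, $x+\gamma^a$ or $x-\gamma^b$. The weights do not depend on $y,z$. Hence $\Gamma_{ss},\Gamma_{xx}\ge0$ and $\Gamma_{sx}^2\le\Gamma_{ss}\Gamma_{xx}$.

At $s=0$ we have $u_x=u_{xx}=0$, and $u_s-\sigma xq$ is a bounded function of $q$ alone. Also $b_j^\pm=0$ there, so $u_{ss}(0,\cdot)=\cL u_s(0,\cdot)=O(\wx)$. The four bounds follow from the Feynman--Kac formula for \eqref{diff}.
\end{proof}

\begin{proposition}[Behaviour near maturity]\label{pr:short}
We have $|D_j|\le\Upsilon+C\eta\wx$. There is a function $V(x,q)$, which is $C$-Lipschitz in $x$ and satisfies $|V|\le C\wx$ and $V(x,0)=0$, such that for $\eta^{2/3}\le s\le T$
\[
|u-\hat g-sV|\le Cs^{3/2}\wx^2,\qquad|u_s-V|+u_{xx}\le C\sqrt s\,\wx^2 .
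\]
\end{proposition}

\begin{proof}
By \eqref{Deq},
\[
\tfrac12\rho^2\partial_{xx}D_j=p(D_j)+\Theta,\qquad\Theta=\partial_sD_j+kx\partial_xD_j-F_j .
\]
Since $p(D_j)$ is nondecreasing in $x$, its value at $x$ lies between its averages over $[x-\ell,x]$ and $[x,x+\ell]$. Together with $|\partial_xD_j|\le Cs$, this gives
\begin{equation}\label{avg}
|\partial_{xx}D_j(s,x)|\le C\Big(\frac s\ell+\operatorname*{osc}_{[x-\ell,x+\ell]}\Theta(s,\cdot)\Big),\qquad\ell>0 .
\end{equation}
As $|\Theta|\le C\wx$, the choice $\ell=1$ yields $|p(D_j)|\le C\wx$, and hence the bound on $|D_j|$.

Let $\iota_j=1$ for $j\ge0$ and $\iota_j=-1$ for $j<0$. The function $d_j=\iota_jD_j+\Upsilon$ vanishes at $s=0$, and $|d_j|\le Cs\wx$. The term $\eta^{-1}\beta(d_j-2\Upsilon)$ is at most $C\wx$ and vanishes unless $s\wx\ge c$, so it is $O(s\wx^2)$. Further, $x\partial_xD_j$ and $F_j(s,x)-F_j(0,x)$ are $O(s\wx)$. With the affine function $a_j(x)=\iota_jF_j(0,x)$, equation \eqref{Deq} becomes
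\[
\partial_sd_j=\tfrac12\rho^2\partial_{xx}d_j+a_j+\eta^{-1}\beta(-d_j)+O(s\wx^2).
\]
Dropping the penalty and using the heat semigroup $P_r$ gives $d_j\ge sa_j-Cs^2\wx^2$. We also know that $d_j\ge-C\eta\wx$. On the other hand, $\int_0^sP_{s-r}(a_j^++Cr\wx^2)\,dr$ is nonnegative and is therefore a supersolution. Since $P_ra_j^+\le a_j^++C\sqrt r$, we conclude that
\[
|d_j-sa_j^+|\le Cs^{3/2}\wx^2+C\eta\wx .
\]

At $q=0$ the penalty in \eqref{pen} equals $\eta^{-1}\sum_j\beta(d_j-2\Upsilon)$. The limit order terms there vanish at $s=0$, because $\Delta<\Upsilon$. Consequently,
\begin{equation}\label{zero}
u_s(s,x,0)=\tfrac12\rho^2u_{xx}(s,x,0)+O(s\wx^2),
\end{equation}
and $u(s,x,0)=O(s^2\wx^2)$. Define $V$ by $V(x,0)=0$ and $V(x,j+1)-V(x,j)=\iota_ja_j^+(x)$. The expansion of $u$ follows for $\eta^{2/3}\le s\le2T$.

The bound $u_{ss}\ge-C\wx$ gives
\[
\frac{u(s)-u(0)}s-Cs\wx\le u_s(s)\le\frac{u(2s)-u(s)}s+Cs\wx,
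\]
so $|u_s-V|\le C\sqrt s\wx^2$. Thus $\Theta$ differs from a $C$-Lipschitz function of $x$ by $O(\sqrt s\wx^2)$. Taking $\ell=\sqrt s$ in \eqref{avg}, we get $|\partial_{xx}D_j|\le C\sqrt s\wx^2$. By \eqref{zero}, the same bound holds for $u_{xx}(s,x,0)$. Summation over $j$ completes the proof.
\end{proof}

The next estimate is the central step.

\begin{proposition}[Comparison of the sources]\label{pr:cone}
For $2\eta^{2/3}\le s\le T$,
\[
\Gamma_{ss}\le Cs^{-1}\wx^4\,\Gamma_{xx}.
\]
\end{proposition}

\begin{proof}
A term \eqref{Gamma} vanishes unless $D_j$ is within $\eta$ of one of the levels $\pm\Upsilon,\pm\Delta$. It suffices to show that at any such point $(s,x)$
\begin{equation}\label{cone}
|\partial_sD_j|\le Cs^{-1/2}\wx^2\,\partial_xD_j .
\end{equation}

If the level is the initial value of $D_j$, then $|d_j|\le\eta$, and Proposition~\ref{pr:short} gives $a_j^+(x)\le C\sqrt s\wx^2$. Otherwise $|d_j|\ge(\Upsilon-\Delta)/2$. Then $s\wx\ge c$, and the same bound follows from $a_j^+\le C\wx$. Applying Proposition~\ref{pr:short} again, we find for $s'\in[s/2,s]$ and $y\in\R$ that
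\begin{equation}\label{local}
|\partial_sD_j(s',y)|+s\langle y\rangle\le C\big(\sqrt s\wx^2+|y-x|+\sqrt s\langle y\rangle^2\big)\le C\Big(\sqrt s\wx^2+\frac{(y-x)^2}{\sqrt s}\Big).
\end{equation}

Let $Z$ be the diffusion with generator $L$ and $Z_0=x$. Put
\[
e_r=\exp\Big(-\int_0^r\big[\lambda+p'(D_j(s-r',Z_{r'}))\big]dr'\Big),\qquad I=\E\int_0^{s/2}e_r\,dr .
\]
Let $\mathcal P=\partial_s-L+\lambda+p'(D_j)$. By \eqref{Deq} and Proposition~\ref{pr:basic},
\[
(\mathcal P+k)\partial_xD_j\ge\sigma,\qquad|\mathcal P\,\partial_sD_j|\le C\wx .
\]
The first inequality and $\partial_xD_j\ge0$ imply that, at every point with $s\le T$,
\begin{equation}\label{Dx}
\partial_xD_j(s,x)\ge\sigma e^{-kT}I .
\end{equation}
Next apply the Feynman--Kac formula to $(s'-s/2)\,\partial_sD_j(s',\cdot)$, which vanishes at $s'=s/2$. The second inequality and \eqref{local} give
\[
\frac s2|\partial_sD_j(s,x)|\le C\sqrt s\wx^2I+\frac C{\sqrt s}\,\E\int_0^{s/2}e_r(Z_r-x)^2dr .
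\]
The function $y\mapsto(y-x)^2$ satisfies
\[
L(y-x)^2=\rho^2-2k(y-x)^2-2kx(y-x)\le\rho^2+kx^2/2 .
\]
Since $e_r$ decreases, It\^o's formula gives $\E[e_r(Z_r-x)^2]\le C\wx^2I$ for $r\le s/2$. Hence $s|\partial_sD_j|\le C\sqrt s\wx^2I$. With \eqref{Dx}, this proves \eqref{cone}.
\end{proof}

\begin{proposition}[Second derivatives]\label{pr:second}
For $8\eta^{2/3}\le s\le T$,
\[
|u_{ss}|\le Cs^{-1/2}\wx^6,\qquad|u_{sx}|\le C\wx^4 .
\]
\end{proposition}

\begin{proof}
In the integrals below, the sources are evaluated at $(s-r,X_r,Q_r)$. Put $\Xi_t=\int_0^t\Gamma_{xx}\,dr$ and $\Xi=\Xi_{3s/4}$. For fixed $\eta$ this variable is bounded. By \eqref{diff}, the Markov property, $u_{xx}\ge0$ and Proposition~\ref{pr:short},
\[
\E[\Xi-\Xi_t\mid\mathcal F_t]\le e^{2kT}u_{xx}(s-t,X_t,Q_t)\le C\sqrt s\,X_*^2,\qquad t\le3s/4 .
\]
Therefore $\E\Xi^2=2\E\int_0^{3s/4}(\Xi-\Xi_t)\,d\Xi_t\le C\sqrt s\,\E[X_*^2\Xi]$, and so $(\E\Xi^2)^{1/2}\le C\sqrt s\wx^2$.

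For $s'\in[s/4,s/2]$, equation \eqref{diff} and Proposition~\ref{pr:cone} give
\begin{align}
u_{ss}(s,x,q)&\le\E\,u_{ss}(s',X_{s-s'},Q_{s-s'})+Cs^{-1}\E[X_*^4\Xi]\notag\\
&\le\sum_{q'\in\cQ}\E\,u_{ss}^+(s',X_{s-s'},q')+Cs^{-1/2}\wx^6.\label{restart}
\end{align}
We shall average this inequality over $s'$. Propositions~\ref{pr:basic} and~\ref{pr:short} imply
\begin{equation}\label{Lone}
\int_{s/4}^{s/2}u_{ss}^+(s',y,q')\,ds'\le u_s(s/2,y,q')-u_s(s/4,y,q')+Cs\langle y\rangle\le C\sqrt s\langle y\rangle^2 .
\end{equation}
We also claim that the densities $\pi_r$ of $X_r$ satisfy
\begin{equation}\label{env}
\int_\R\langle y\rangle^2\sup_{s/2\le r\le3s/4}\pi_r(y)\,dy\le C\wx^3 .
\end{equation}

To see this, condition on the jumps of $X$. Let $\mathsf n$ be their number in $[0,T]$ and put $\mathsf b=|x|+\gamma\mathsf n$. For $r\in[s/2,3s/4]$, the variable $X_r$ is conditionally Gaussian, with variance between $cs$ and $Cs$. Its mean is bounded by $\mathsf b$ and is $k\mathsf b$-Lipschitz in $r$ between jumps. The means are thus covered by at most $\mathsf n+1+k\mathsf b\sqrt s$ intervals of length $\sqrt s$. All the conditional densities are then dominated by a single sum of that many functions $Cs^{-1/2}e^{-c(y-y_0)^2/s}$ with $|y_0|\le\mathsf b$. The integral of this sum against $\langle y\rangle^2$ is at most $C(1+\mathsf n+\mathsf b)^3$. Taking expectations proves \eqref{env}.

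By \eqref{Lone} and \eqref{env}, the average of the sum in \eqref{restart} is at most $Cs^{-1/2}\wx^3$. Since $u_{ss}\ge-C\wx$, the first estimate follows. Finally, \eqref{diff} and the Cauchy--Schwarz inequality yield
\begin{align*}
|u_{sx}|&\le\sigma\overline Q+\Big(\E\int_0^s\Gamma_{ss}\,dr\Big)^{1/2}\Big(\E\int_0^se^{-2kr}\Gamma_{xx}\,dr\Big)^{1/2}\\
&\le\sigma\overline Q+(u_{ss}+C\wx)^{1/2}\,u_{xx}^{1/2}\le C\wx^4.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Regularity]\label{th:reg}
Equation \eqref{hjb} has a unique solution $v$. Its first derivatives are locally Lipschitz on $(0,T]\times\R$, and \eqref{hjb} holds almost everywhere. Moreover,
\begin{equation}\label{first}
|v-\hat g|\le Cs\wx,\quad|v_x|\le K,\quad|v_s(s,x,0)|\le C\sqrt s\wx^2,\quad v(T,x,0)\ge c|x|-C,
\end{equation}
and almost everywhere
\begin{equation}\label{second}
0\le v_{xx}\le C\sqrt s\wx^2,\qquad|v_{sx}|\le C\wx^4,\qquad|v_{ss}|\le Cs^{-1/2}\wx^6 .
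\end{equation}
\end{theorem}

\begin{proof}
By the preceding propositions, along a sequence $\eta\to0$ the functions $u^\eta$ converge locally uniformly on $[0,T]\times\R$, and locally in $C^1$ for $s>0$. The limit $v$ satisfies \eqref{second}, the first three bounds in \eqref{first}, and $v\ge\cM v$. Since $H\ge0$, we have $u(T,x,q)\ge\sigma qx(1-e^{-kT})/k-C$. Together with $v(T,x,0)\ge v(T,x,\pm1)-\Upsilon$, this gives the last bound in \eqref{first}.

If $u\ge\cM u$ at $(s,x,q)$, then $D_q\le\Upsilon$ and $D_{q-1}\ge-\Upsilon$. Both penalty sums then vanish, by the monotonicity of $D_j$ in $j$. Thus
\begin{equation}\label{approx}
u_s-Lu-Ju-f\ge-\lambda\eta\ \text{ everywhere},\qquad u_s-Lu-Ju-f\le0\ \text{ where }u\ge\cM u .
\end{equation}
The second inequality applies, for small $\eta$, on any compact subset of $\{v>\cM v\}$. Passing to the limit shows that $v$ satisfies \eqref{hjb} almost everywhere and in the viscosity sense.

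Let $w$ be another solution. For $\delta>0$ put $B=\delta(\wx^2+C_0s)$, with $C_0$ so large that $B_s-\cG B\ge\delta$. Suppose that $w>v+B$ somewhere. For small $\theta>0$ and then small $\eta$, the function $w-(1-\theta)u-B$ has a positive maximum. It is attained with $s>0$, in a bounded set independent of $\theta$ and $\eta$. At this point
\[
w(q\pm1)-w(q)\le(1-\theta)\big(u(q\pm1)-u(q)\big)<\Upsilon,
\]
so $w>\cM w$. Also $Jw\le J((1-\theta)u+B)$ there. The subsolution inequality, \eqref{hom} and \eqref{approx} give $\delta\le\lambda\eta+\theta(|f|+\lambda\Delta)$, which is false for small $\theta$ and $\eta$.

If $w<v-B$ somewhere, consider instead a positive maximum of $(1+\theta)u-B-w$. At this point $w\ge\cM w$ implies $u>\cM u$. The supersolution inequality and \eqref{approx} give $\delta\le\theta(|f|+\lambda\Delta)$, again a contradiction. Letting $\delta\to0$, we obtain $w=v$.
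\end{proof}

\section{Convergence of the numerical scheme}

\begin{proposition}[Monotonicity at inner nodes]\label{pr:mon}
If $w-w'$ attains its maximum over the levels $n-1$ and $n$ at an inner node of level $n$, then $S[w]\ge S[w']$ at that node.
\end{proposition}

\begin{proof}
At this node the time difference of $w-w'$ is nonnegative and $L_h(w-w')\le0$. The shifted values are convex combinations of grid values, so $J_hw\le J_hw'$.
\end{proof}

At outer nodes we use a different property: the scheme obeys a maximum principle for slopes. Let $[w]$ denote the largest of the numbers $|w(x_{i+1},q)-w(x_i,q)|/h$, and let $\|w\|$ be the maximum norm on the grid.

\begin{proposition}[Stability]\label{pr:stab}
For all $\tau$, $h$ and $A=mh$, the scheme \eqref{scheme} has a solution. Every solution satisfies
\[
[U^n]\le K,\qquad\|U^n\|\le C(1+A),\qquad U^1\ge\hat g-C\tau .
\]
\end{proposition}

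\begin{proof}
Suppose that $[U^{n-1}]\le K$, which is true for $n=1$. Choose $\omega>0$ with $\omega(\tau^{-1}+\lambda+k+\rho^2h^{-2}+2kA/h)\le1$, and define
\begin{gather*}
\Psi(w)=w+\omega\Big(\frac{U^{n-1}-w}\tau+L_hw+J_hw+f\Big),\\
\overline\cM w(x,q)=\max_{q'\in\cQ}\big(w(x,q')-\Upsilon|q-q'|\big).
\end{gather*}
The equation for $w=U^n$ is $w=\max\{\Psi(w),\cM w\}$. Along a chain of active interventions $w$ increases by $\Upsilon$ at each step, so the chain is monotone in $q$ and terminates. The equation is therefore equivalent to $w=\overline\cM\Psi(w)$. The operator $\overline\cM$ increases neither $[\,\cdot\,]$ nor $\|\cdot\|$.

Let $z_i=(w(x_{i+1})-w(x_i))/h$. Linear extrapolation means that $z_m=z_{m-1}$ and $z_{-m-1}=z_{-m}$. For $-m\le i<m$,
\begin{align*}
\frac{L_hw(x_{i+1})-L_hw(x_i)}h&=\Big(\frac{\rho^2}{2h^2}+\frac{kx_{i+1}^-}h\Big)(z_{i+1}-z_i)\\
&\quad+\Big(\frac{\rho^2}{2h^2}+\frac{kx_i^+}h\Big)(z_{i-1}-z_i)-kz_i .
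\end{align*}
The extension of $w$ is $[w]$-Lipschitz on $\R$, so $[J_hw+\lambda w]\le\lambda[w]$. By the choice of $\omega$ and the equality $[f]=kK$,
\[
[\Psi(w)]\le\big(1-\omega(\tau^{-1}+k)\big)[w]+\omega(\tau^{-1}+k)K .
\]
If $[w]\le K$, then $\|J_hw+\lambda w\|\le\lambda(\|w\|+K\gamma+\Delta)$. The matrix of $L_h$ has nonnegative off-diagonal entries and zero row sums, including the rows at $\pm A$. Hence
\[
\|\Psi(w)\|\le\Big(1-\frac\omega\tau\Big)\|w\|+\frac\omega\tau\big(\|U^{n-1}\|+C\tau(1+A)\big).
\]
These two inequalities show that the compact convex set
\[
\{w:\ [w]\le K,\ \|w\|\le\|U^{n-1}\|+C\tau(1+A)\}
\]
is invariant under $\overline\cM\Psi$ and contains all of its fixed points. Brouwer's theorem and induction give existence and the first two bounds.

At a minimum of $U^1(\cdot,0)$ we have $L_hU^1\ge0$, $J_hU^1\ge-\lambda K\gamma$ and $f=g=0$. Thus $S[U]^1\ge0$ gives $U^1(\cdot,0)\ge-\lambda K\gamma\tau$. The last bound follows from $U^1(\cdot,q)\ge U^1(\cdot,0)-\Upsilon|q|$.
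\end{proof}

We do not claim that the discrete solution is unique, and the results below hold for each solution. If constant extrapolation is used in $J_h$ instead, then $\Psi$ is a contraction and the solution is unique. All proofs apply to this variant as well.

Put $\kappa_n=(\sqrt{s_n}-\sqrt{s_{n-1}})/\tau$, and note that $\kappa_n\ge1/(2\sqrt T)$.

\begin{proposition}[Consistency]\label{pr:cons}
Let $h\le1$ and $n\ge1$. At every inner node,
\[
S[v]^n\ge-C(\tau+h)\kappa_n\wx^6 .
\]
If $v-\cM v>2Kh$ at the node, then also $S[v]^n\le C(\tau+h)\kappa_n\wx^6$.
\end{proposition}

\begin{proof}
By \eqref{second}, the time difference of $v$ differs from $v_s(s_n,\cdot)$ by at most
\[
C\wx^6\int_{s_{n-1}}^{s_n}s^{-1/2}ds\le C\tau\kappa_n\wx^6 .
\]
The errors in the drift and jump terms are $O(h\wx^3)$ and $O(h^2\wx^2)$.

For the diffusion term, let $Y=v_s+kxv_x-Jv-f$. This function is continuous for $s>0$, and $|Y_x|\le C\wx^4$. By \eqref{hjb}, $\frac12\rho^2v_{xx}\le Y$, with equality on the relatively open set $\{v>\cM v\}$. Since $v_x$ and $Y$ are continuous, this holds for every $s>0$ and almost every $x$. Hence
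\begin{align*}
\frac{\rho^2}2\,\frac{v(x+h)-2v(x)+v(x-h)}{h^2}&=\int_{-h}^h\frac{h-|y|}{h^2}\,\frac{\rho^2}2v_{xx}(x+y)\,dy\\
&\le\int_{-h}^h\frac{h-|y|}{h^2}\,Y(x+y)\,dy=Y(x)+O(h\wx^4).
\end{align*}
This proves the first claim. The function $v-\cM v$ is $2K$-Lipschitz in $x$. Under the additional assumption it is positive on $[x-h,x+h]$, so the last inequality is an equality.
\end{proof}

\begin{theorem}[Convergence]\label{th:conv}
Let $\mu>0$. There is a constant $C$, depending only on $\mu$ and the model parameters, with the following property. For all $\tau=T/N$, $h\le\min\{1,\Upsilon/(8K)\}$ and $A=mh$, every solution of \eqref{scheme} satisfies
\[
|U^n(x_i,q)-v(s_n,x_i,q)|\le C\Big(\langle x_i\rangle^6(\tau+h)+\langle x_i\rangle e^{-\mu(A-|x_i|)}\Big)
\]
for $1\le n\le N$, $|i|\le m$ and $q\in\cQ$.
\end{theorem}

\begin{proof}
Let $\nu=\mu+1$, and let $\chi$ be either $\wx^6$ or $\cosh\nu x$. At inner nodes, the diffusion and jump terms of $\cG_h\chi$ are at most $C(1+\chi'(|x|))$. The drift term is nonpositive, and is at most $-c|x|\chi'(|x|)$ for $|x|\ge2$. Hence $\cG_h\chi\le C$ uniformly in $h\le1$. Fix $C_1$ large and put
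\[
B^n(x)=\Lambda(\tau+h)\big((1+\sqrt{s_n})\wx^6+C_1s_n\big)+\Lambda(1+A)e^{-\nu A}(\cosh\nu x+C_1s_n).
\]
Then, at inner nodes,
\begin{equation}\label{barrier}
\frac{B^n-B^{n-1}}\tau-\cG_hB^n\ge\Lambda(\tau+h)\kappa_n\wx^6 .
\end{equation}
We take $\Lambda$ large, depending only on $\mu$ and the model. At outer nodes, Proposition~\ref{pr:stab} and \eqref{first} then give
\begin{equation}\label{outer}
B\ge\tfrac12\Lambda e^{-\nu\gamma}(1+A)\ge|U|+2|v| .
\end{equation}

\emph{Upper bound.} Suppose that $U-v-B$ has a positive maximum over the grid. By \eqref{outer} and $g\le\hat g$, it is attained at an inner node with $n\ge1$. Among the maximizing values of $q$ at this $(n,i)$, choose one for which $U$ is largest. If $U(q)=U(q')-\Upsilon$ for a neighbour $q'$, then $v(q)\ge v(q')-\Upsilon$ would make $q'$ a maximizer with a larger value of $U$. Therefore $U>\cM U$, and $S[U]=0$ at this node. Propositions~\ref{pr:mon} and~\ref{pr:cons}, together with \eqref{shift} and \eqref{barrier}, give
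\[
0=S[U]\ge S[v+B]\ge(\Lambda-C)(\tau+h)\kappa_n\wx^6>0 .
\]
This contradiction shows that $U\le v+B$.

\emph{Lower bound.} Let $\theta=8Kh/\Upsilon\le1$, and suppose that $(1+\theta)v-B-U$ has a positive maximum over the nodes with $n\ge1$. By \eqref{first}, Proposition~\ref{pr:stab} and $\hat g\le0$, we have $(1+\theta)v-U\le C\tau\wx$ for $n=1$. In view of \eqref{outer}, the maximum is thus attained at an inner node with $n\ge2$. At this node
\[
(1+\theta)\big(v(q\pm1)-v(q)\big)\le U(q\pm1)-U(q)\le\Upsilon .
\]
It follows that $v-\cM v\ge\Upsilon\theta/(1+\theta)>2Kh$, so the second part of Proposition~\ref{pr:cons} applies. Using Proposition~\ref{pr:mon}, \eqref{hom}, \eqref{shift} and \eqref{barrier}, we get
\[
0\le S[U]\le S[(1+\theta)v-B]\le(2C-\Lambda)(\tau+h)\kappa_n\wx^6+\theta(|f|+\lambda\Delta)<0 .
\]
This contradiction shows that $v-U\le B+\theta|v|\le B+Ch\wx$.

It remains to note that $1+A\le(1+|x|)(1+A-|x|)$ for $|x|\le A$. The second term of $B$ is therefore at most $C\wx e^{-\mu(A-|x|)}$.
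\end{proof}

In particular, if $A\ge\log(1/(\tau+h))$, the error is $O(\tau+h)$ on bounded intervals of $x$, uniformly in $1\le n\le N$. The same accuracy holds for the quoting thresholds.

\begin{corollary}[Limit orders]
Fix a compact set in $(0,T]\times\R$. Let $\tau+h$ be small and $A\ge\log(1/(\tau+h))$. Suppose that, at a node $(s_n,x_i)$ of this set and at inventory $q$, a decision on the ask quote is optimal in $J_hU^n$ but not in $Jv$. Then $x_i$ lies within $C(\tau+h)$ of a point $x^*$ with
\[
v(s_n,x^*+\gamma^a,q)-v(s_n,x^*+\gamma^a,q-1)=\Delta,
\]
where $C$ may depend on the compact set. The analogous statement holds for the bid quote.
\end{corollary}

\begin{proof}
Put $D=v(\cdot,q)-v(\cdot,q-1)$. Since the decisions differ, Theorem~\ref{th:conv} gives $|D(s_n,x_i+\gamma^a)-\Delta|\le C(\tau+h)$. Near any compact subset of $\{s>0,\ |D|<\Upsilon\}$, the coefficient $p'(D_{q-1})$ of the penalized problem vanishes for small $\eta$. The quantity $I$ in \eqref{Dx} is then bounded below, and so $D_x\ge c$ on that subset. Apply this to a bounded part of $\{|D-\Delta|\le(\Upsilon-\Delta)/2\}$ away from $s=0$. It follows that $D(s_n,\cdot)$ reaches $\Delta$ within distance $C(\tau+h)$ of $x_i+\gamma^a$. For the bid quote, use the level $-\Delta$.
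\end{proof}

\section{Optimality of the rate}

We now show that the order cannot be improved for any parameter values or any ratio of the two steps. We need a fact about Riemann sums: if $F$ is Lipschitz and compactly supported in $\R^2$, then
\begin{equation}\label{riemann}
\tau h\sum_{n,i}F(n\tau,ih)=\iint F+o(\tau+h).
\end{equation}
Indeed, fix $\delta>0$. By the theorems of Rademacher and Egorov, $F$ is uniformly differentiable outside a set of area less than $\delta$. Consider the cells centred at the nodes. On a cell not contained in the exceptional set, $F$ is within $o(\tau+h)$ of an affine function, for which the midpoint rule is exact. The remaining cells contribute $O(\delta(\tau+h))$. Since $\delta$ is arbitrary, \eqref{riemann} follows.

\begin{theorem}[Lower bound]\label{th:sharp}
There are $R,c>0$ and $s_*\in(0,T)$, depending only on the model parameters, such that for $A\ge R$ and $\tau+h\le c$ every solution of \eqref{scheme} satisfies
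\[
\max_{s_*\le s_n\le T,\ |x_i|\le R,\ q\in\cQ}|U^n(x_i,q)-v(s_n,x_i,q)|\ge c(\tau+h).
\]
\end{theorem}

\begin{proof}
By \eqref{first}, we can choose $R_0>0$ and then $s_*$ so that
\begin{equation}\label{choice}
v(T,\pm R_0,0)\ge1+|v(T,0,0)|,\qquad v_s(s,R_0,0)\le\frac1{2T}\quad(0<s\le s_*).
\end{equation}
Put $R=R_0+\gamma+1$ and $\mathcal O=(s_*,T)\times(-R_0,R_0)$. If the theorem fails, there is a sequence of meshes and solutions with $\tau+h\to0$ for which the maximum is $o(\tau+h)$. We may assume that $\tau/(\tau+h)\to\xi\in[0,1]$.

Fix $q$, and let $\varphi$ be smooth with compact support in $\mathcal O\cap\{v>\cM v\}\cap\{x\ne0\}$. Eventually $U>\cM U$ on this support, so $\tau h\sum\varphi\,S[U]=0$. Sum by parts, moving all differences onto $\varphi$. The adjoint of the time difference minus $L_h$, applied to $\varphi$, equals
\[
-\varphi_s-L^*\varphi-\frac\tau2\varphi_{ss}-\frac h2(k|x|\varphi)_{xx}+O(\tau^2+h^2).
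\]
It is bounded, so $U$ can be replaced by $v$ at a cost $o(\tau+h)$. Likewise, $J_hU=Jv+o(\tau+h)$ on the support. By \eqref{riemann} and integration by parts,
\[
\iint\varphi\,(v_s-Lv-Jv-f)-\frac12\iint\varphi\,\big(\tau v_{ss}+hk|x|v_{xx}\big)=o(\tau+h).
\]
The first integral vanishes. Dividing by $\tau+h$, we obtain
\begin{equation}\label{sat}
\xi v_{ss}+(1-\xi)k|x|v_{xx}=0
\end{equation}
almost everywhere in $\mathcal O\cap\{v>\cM v\}$.

At any point, a chain of active interventions leads from $q$ to a state $q'$ where $v>\cM v$, and $v(q)=v(q')-\Upsilon|q-q'|$. The second derivatives of a $W^{2,\infty}$ function vanish almost everywhere on each of its level sets. Hence \eqref{sat} holds almost everywhere in $\mathcal O$ for all $q$.

If $\xi=0$, then $v(T,\cdot,0)$ is affine on $[-R_0,R_0]$, contrary to \eqref{choice}. If $\xi>0$, then $v_{xx}\ge0$ implies $v_{ss}\le0$ in $\mathcal O$. By continuity, $v_s(s,R_0,0)\le1/(2T)$ for all $s\in(0,T]$. Thus $v(T,R_0,0)\le1/2$, again contrary to \eqref{choice}.
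\end{proof}

\section{Conclusion}

For equation \eqref{hjb} with positive signal volatility and a positive fee, the error of the implicit scheme before maturity is of exact order $\tau+h$ on every sufficiently large bounded interval of signal values, provided that $A\ge\log(1/(\tau+h))$. The two steps can be chosen independently, and the effect of the nonmonotone boundary treatment decays exponentially away from the boundary. The estimate follows from second-order regularity of the solution in time as well as in the signal.

Our constants are not uniform as $\rho\to0$ or $\Upsilon-\Delta\to0$. These limits, and the variant of the equation in which the agent's own market orders shift the signal, are not covered here.

\end{document}
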